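# A Strongly Convergent Proximal Point Method for Vector Optimization without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an inexact proximal point method for vector optimization problems with variables in a real Hilbert space and values in $\mathbb R^m$, ordered by a closed, convex, pointed cone with nonempty interior. The objective is only required to be weakly sequentially lower semicontinuous with respect to the cone, on a weakly sequentially closed set. The whole generated sequence converges strongly to a weakly efficient solution if and only if such a solution exists, and the limit is nearest to the starting point up to a prescribed tolerance. This removes both the convexity and the completeness-type hypothesis from the strong convergence theorem of Iusem, Melo and Serra. The method needs approximate global solutions of proximal subproblems with vanishing parameters; for convex problems a fixed parameter suffices. Variants give properly efficient solutions when these exist and, under a completeness-type hypothesis, handle objectives with values in ordered normed spaces.

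**Keywords** Proximal method · Nonconvex vector optimization · Backtracking · Strong convergence

**Mathematics Subject Classification** 90C26 · 90C29 · 90C48 · 65K10

## 1 Introduction

This paper deals with the approximation in norm, by proximal steps, of solutions of vector problems that need not be convex. Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. Write $z\preceq z'$ for $z'-z\in K$, and $z\prec z'$ for $z'-z\in\operatorname{int}K$. Given a nonempty subset $D$ of a real Hilbert space $\mathscr H$ and a map $F:D\to\mathbb R^m$, the problem is

$$\min{}_K\ F(x)\qquad\text{subject to}\quad x\in D. \tag{1}$$

A point $x\in D$ is *weakly efficient* if no $u\in D$ satisfies $F(u)\prec F(x)$. It is *efficient* if $F(u)\preceq F(x)$ implies $F(u)=F(x)$. The set of weakly efficient points is denoted by $W$.

The proximal point method was brought to convex vector optimization by Bonnel, Iusem and Svaiter [7]. They proved weak convergence when $\operatorname{Im}F$ is *complete*, that is, when every nonincreasing sequence in $\operatorname{Im}F$ has a lower bound in $\operatorname{Im}F$. Quasiconvex problems in $\mathbb R^n$ were treated in [1,17]; the second paper obtains weak Pareto limits by letting the proximal parameters vanish. For general locally Lipschitz objectives, the methods in [6] and, in Hilbert spaces, in [5] aim at Pareto critical points. Strong convergence of a Tikhonov-regularized dynamical system for smooth convex objectives is studied in [8].

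Strong convergence is delicate already for one convex function $f$. The iteration

$$x^{k+1}=\arg\min_x\ f(x)+\frac{\alpha_k}{2}\|x-x^k\|^2$$

converges weakly when $f$ has a minimizer and $\{\alpha_k\}$ is bounded [20], but it may fail to converge in norm [11]. Solodov and Svaiter [22] forced strong convergence by projecting $x^0$ onto halfspaces that contain the solution set; see [3] for a general principle of this kind. Such constructions need a convex target set. Without convexity, Tikhonov regularization yields strongly convergent *subsequences*, and full convergence if the solution nearest to $x^0$ is unique [10]. Full convergence of nonconvex proximal sequences is usually derived from a Łojasiewicz-type inequality [2].

The work closest to ours is that of Iusem, Melo and Serra [13]. They take $D=\mathscr H$, with $F$ being $K$-convex and positively lower semicontinuous, and combine the halfspaces of [22] with a nonincreasing sequence of level vectors. Their Theorem 4.1 gives strong convergence to a point of $W$ under their hypothesis (A1): some value of $F$ lies below all the level vectors generated. Completeness implies (A1), but solvability does not (Example 4.1).

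We replace the halfspaces by a list of earlier iterates, which serve as proximal centers and are discarded when the proximal step from them is too long. The results are as follows.

* **Main result (Theorem 4.1).** Assume only that $D$ is weakly sequentially closed and that $F$ is weakly sequentially $K$-lower semicontinuous. If $W\ne\emptyset$, the whole sequence converges strongly to some $x^*\in W$ with $\|x^*-x^0\|\le d(x^0,W)+\varepsilon$, where $\varepsilon>0$ is prescribed. No form of convexity, completeness, coercivity, uniqueness or Łojasiewicz inequality is used. In the setting of [13], the method can be run with the unconstrained subproblems of that paper and a fixed parameter (Corollary 4.1).
* **Variants (Theorems 4.2 and 4.3).** Under the same hypothesis, a variant converges strongly to a properly efficient point whenever there is one. If an analogue of (A1) is kept and the sublevel sets are weakly sequentially closed, $\mathbb R^m$ can be replaced by a normed space whose cone has an interior point or a strictly positive functional.
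* **Limitations (Section 4.3).** In infinite dimension, and for the classes of methods defined there, one cannot keep the parameters away from zero or take $\varepsilon=0$. Nor can one replace weak lower semicontinuity by Lipschitz continuity, or allow infinite-dimensional values under solvability alone.

We are not aware of an earlier proximal method with the property in Theorem 4.1, even for $m=1$. The generality has a cost. The subproblems must be solved globally up to a tolerance, and their number per iteration is exponential in $m$. No convergence rate is claimed.

Several ingredients are borrowed. The subproblems, and the level update in Theorem 4.3, come from [13]. Varying a reference vector to reach all weakly efficient points is classical [18], and Lemma 4.1 is the usual argument of nonlinear Tikhonov regularization [10]. The backtracking rule is modeled on the finite injury arguments of computability theory [21]. For related results on selecting points of closed sets in the limit, see [9,16].

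Section 2 collects preliminaries, and Section 3 states the method. Section 4 contains the technical lemmas, the convergence theorems and the negative results. Section 5 concludes.

## 2 Notation and Preliminary Results

This section introduces the standing hypothesis and the subproblems.

We write $\rightharpoonup$ for weak convergence, $d(x,Z)$ for the distance from $x$ to $Z$, and $t^+:=\max\{t,0\}$. Weak cluster points are limits of weakly convergent subsequences. Standard facts of convex analysis are used as in [4].

Let $K^*$ be the positive dual cone of $K$. Fix a compact set $C\subset K^*\setminus\{0\}$ whose convex conic hull is $K^*$, scaled so that $\|w\|\le1$ on $C$. Then

$$z\preceq z'\iff\min_{w\in C}\langle z'-z,w\rangle\ge0,\qquad z\prec z'\iff\min_{w\in C}\langle z'-z,w\rangle>0. \tag{2}$$

The map $F$ is *$K$-convex* (respectively, *positively lower semicontinuous*) if $\langle F(\cdot),w\rangle$ is convex (respectively, lower semicontinuous) for all $w\in C$. Our hypothesis is the weak sequential form of cone lower semicontinuity [19].

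**(H)** If $\{u^k\}\subset D$ and $u^k\rightharpoonup u$, then $u\in D$, and every $z\prec F(u)$ satisfies $z\prec F(u^k)$ for all large $k$.

**Lemma 2.1** *Condition (H) holds in each of the following cases:*

*a) $D$ is weakly sequentially closed, $\langle F(\cdot),w\rangle$ is weakly sequentially lower semicontinuous for all $w\in C$, and either $C$ is finite or $F$ is bounded on bounded sets;*

*b) $D=\mathscr H$, and $F$ is $K$-convex and positively lower semicontinuous.*

*Proof* Let $u^k\rightharpoonup u$ and $z\prec F(u)$.

a) For finite $C$, use (2). Otherwise $\{F(u^k)\}$ is bounded. Each of its cluster points $v$ satisfies $v\succeq F(u)$ by lower semicontinuity, and so lies in the open set $z+\operatorname{int}K$. Hence $F(u^k)$ lies in this set for large $k$.

b) The functions $\langle F(\cdot),w\rangle$, $w\in C$, are finite, convex and lower semicontinuous. They are therefore continuous and weakly lower semicontinuous. Since $K$ is pointed, $C$ spans $\mathbb R^m$, so $F$ is continuous. Choose $t\in(0,1]$ so small that $F$ is bounded along $v^k:=u+t(u^k-u)$. As $v^k\rightharpoonup u$, the argument in (a) gives, for large $k$,

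$$tz+(1-t)F(u)\prec F(v^k)\preceq tF(u^k)+(1-t)F(u).$$

Thus $z\prec F(u^k)$. □

For $K=\mathbb R^m_+$, condition (H) covers all lower semicontinuous objectives on closed subsets of $\mathbb R^n$, and all lower semicontinuous quasiconvex objectives on $\mathscr H$. It also covers energies $F_i(u)=\int_\Omega(|\nabla u|^2+g_i(u))$ on $H^1_0(\Omega)$, where $\Omega$ is bounded and the $g_i\ge0$ are continuous, possibly nonconvex, and of at most quadratic growth.

For $a\in\mathscr H$, $\xi\in\mathbb R^m$ and $\alpha>0$, consider, as in [13], the subproblem

$$\min_{u\in D}\ \psi_\xi(u)+\frac\alpha2\|u-a\|^2,\qquad\text{where}\quad\psi_\xi(u):=\max_{w\in C}\langle F(u)-\xi,w\rangle. \tag{3}$$

A *$\delta$-solution* of a minimization problem is a feasible point whose value exceeds the infimum by at most $\delta$. One exists for every $\delta>0$ when the infimum is finite.

**Lemma 2.2** *The following statements hold:*

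*a) $|\psi_\xi(u)-\psi_{\xi'}(u)|\le\|\xi-\xi'\|$ for all $u\in D$ and $\xi,\xi'\in\mathbb R^m$;*

*b) a point $x\in D$ belongs to $W$ if and only if $\psi_{F(x)}\ge0$ on $D$.*

*Proof* Item (a) holds because $\|w\|\le1$ on $C$. By (2), $\psi_{F(x)}(u)<0$ is equivalent to $F(u)\prec F(x)$, which gives (b). □

The user may impose an upper bound $b\in\mathbb R^m$ on the value of the solution, for example $b=F(x^0)$. Put

$$W_b:=\{x\in W\mid F(x)\preceq b\},\qquad\pi:=\psi_b^+.$$

If no bound is imposed, we write $b=\infty$ and put $W_b:=W$ and $\pi:=0$.

## 3 A Backtracking Vector Proximal Point Method

We now state the method and record two elementary properties.

**Backtracking Vector Proximal Point Method (BVPPM)**

**Step 0.** Choose $x^0\in\mathscr H$, $\varepsilon>0$, $b\in\mathbb R^m\cup\{\infty\}$, and positive sequences with

$$\alpha_k\to0,\qquad\delta_k/\alpha_k\to0. \tag{4}$$

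Choose finite sets $G_k\subset\mathbb R^m$ such that $d(\xi,G_k)\le\delta_k$ whenever $\|\xi\|\le k$. Put $r_i:=2^{-i-1}\varepsilon$ for $i\ge0$. Start with the list $(a_0):=(x^0)$ and $k:=0$.

**Step 1.** Let $(a_0,\dots,a_n)$ be the current list. For each entry $a$ and each $\xi\in G_k$, compute a $\delta_k$-solution $p_\xi$ of (3) with $\alpha=\alpha_k$; stop if the infimum is $-\infty$. Let $T_k(a)$ be a point of $\{p_\xi\mid\xi\in G_k\}$ at which $\pi+\frac{\alpha_k}2\|\cdot-a\|^2$ is least.

**Step 2.** Call $i\in\{1,\dots,n\}$ *accepted* if

$$\|T_k(a_i)-a_i\|\le r_i\quad\text{and}\quad\|a_i-a_{i-1}\|\le\|T_k(a_{i-1})-a_{i-1}\|+r_0. \tag{5}$$

Let $j_k$ be the largest $j\in\{0,\dots,n\}$ such that $1,\dots,j$ are all accepted.

**Step 3.** Set $x^{k+1}:=T_k(a_{j_k})$, replace the list by $(a_0,\dots,a_{j_k},x^{k+1})$, increase $k$ by one and go to Step 1.

Some comments are in order. First, each iterate is an inexact proximal point of an earlier iterate, and the last entry of the list at iteration $k$ is $x^k$. Second, the entry $a_i$ represents the guess that $d(a_i,W_b)\le r_i$, which the first inequality in (5) tests. The second inequality serves only to make the limit nearly nearest to $x^0$. Third, Steps 2 and 3 make sense for any maps $T_k$ of a Hilbert space into itself. We call the resulting sequence the *backtracking sequence* of $\{T_k\}$.

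**Lemma 3.1** *If $W\neq\emptyset$, then BVPPM never stops. If BVPPM never stops, then (3) has a finite infimum for all $a$, $\xi$ and $\alpha>0$.*

*Proof* If $W\ne\emptyset$, every $\psi_\xi$ is bounded below by Lemma 2.2. Now suppose that the method never stops, and choose $k$ with $\alpha_k<\alpha$. Since $a_0=x^0$, Lemma 2.2(a) shows that $\psi_\xi+\frac{\alpha_k}2\|\cdot-x^0\|^2$ is bounded below for every $\xi$. So is $\frac\alpha2\|\cdot-a\|^2-\frac{\alpha_k}2\|\cdot-x^0\|^2$. Add the two functions. □

When the method never stops, we may therefore regard $T_k$ as defined on all of $\mathscr H$ by the rule in Step 1.

**Lemma 3.2** *For any backtracking sequence, the list $(a_0,\dots,a_n)$ at iteration $k$ satisfies*

$$\|x^k-a_i\|\le2r_i,\qquad1\le i\le n.$$

*Proof* For $l\ge1$, the entry $a_{l+1}$ was created from the present $a_l$ at an iteration in which $l$ was accepted. Hence $\|a_{l+1}-a_l\|\le r_l$. Now use $a_n=x^k$ and $\sum_{l\ge i}r_l=2r_i$. □

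## 4 Convergence Analysis of BVPPM

The analysis rests on two conditions relating maps $T_k$ of a Hilbert space into itself to a subset $Z$ of that space.

**(P1)** For every $z\in Z$, $\ \limsup_{k\to\infty}\ \sup_a\big(\|T_k(a)-a\|-\|z-a\|\big)\le0$.

**(P2)** For every $a$, all weak cluster points of $\{T_k(a)\}$ belong to $Z$.

The first subsection verifies them for BVPPM. The second shows that they force strong convergence, and the third examines the hypotheses.

### 4.1 Some Basic and Technical Results

We begin with what (P1) and (P2) give for a fixed center.

**Lemma 4.1** *Assume (P1) and (P2), and fix $a$.*

*a) If $Z\ne\emptyset$, then $\|T_k(a)-a\|\to d(a,Z)$, and every subsequence of $\{T_k(a)\}$ has a further subsequence converging strongly to a point of $Z$ nearest to $a$. In particular, $Z$ is closed.*

*b) If $Z=\emptyset$, then $\|T_k(a)\|\to\infty$.*

*Proof* a) By (P1), $\limsup_k\|T_k(a)-a\|\le d(a,Z)$. Hence any subsequence has a further subsequence with a weak limit $z$, and $z\in Z$ by (P2). Along it,

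$$d(a,Z)\le\|z-a\|\le\liminf\|T_k(a)-a\|\le\limsup\|T_k(a)-a\|\le d(a,Z).$$

Weak convergence together with convergence of the norms gives $T_k(a)-a\to z-a$ strongly. This proves the first two claims. If $d(a,Z)=0$, then $a=z\in Z$, so $Z$ is closed.

b) A bounded subsequence would have a weak cluster point, contrary to (P2). □

The next lemma places no restriction on the reference vectors, which may be unbounded.

**Lemma 4.2** *Assume (H) and (4), and fix $a$. For $k$ in an infinite index set, let $p^k$ be a $\delta_k$-solution of (3) with data $(a,\xi^k,\alpha_k)$, where $\xi^k\in\mathbb R^m$ is arbitrary. If $p^k\rightharpoonup\bar x$, then $\bar x\in W$.*

*Proof* By (H), $\bar x\in D$. Suppose that $F(y)\prec F(\bar x)$ for some $y\in D$, and put $z:=(F(y)+F(\bar x))/2$. Then $\gamma:=\min_{w\in C}\langle z-F(y),w\rangle>0$. By (H), $z\prec F(p^k)$ for large $k$. For these $k$ we have $\langle F(p^k),w\rangle\ge\langle F(y),w\rangle+\gamma$ for all $w\in C$, and so

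$$\psi_{\xi^k}(y)+\gamma\le\psi_{\xi^k}(p^k)\le\psi_{\xi^k}(y)+\frac{\alpha_k}2\|y-a\|^2+\delta_k.$$

This contradicts (4). □

**Lemma 4.3** *Assume (H) and $W_b\ne\emptyset$. For all $z\in W_b$, $k\ge\|F(z)\|$ and $a\in\mathscr H$, the maps of BVPPM satisfy*

$$\pi(T_k(a))+\frac{\alpha_k}2\|T_k(a)-a\|^2\le\frac{\alpha_k}2\|z-a\|^2+3\delta_k. \tag{6}$$

*Consequently, (P1) and (P2) hold with $Z=W_b$.*

*Proof* Choose $\xi\in G_k$ with $\|\xi-F(z)\|\le\delta_k$. We have $\psi_{F(z)}\ge0$ by Lemma 2.2(b), and $\psi_{F(z)}\ge\psi_b$ when $b\neq\infty$. Hence $\pi\le\psi_{F(z)}\le\psi_\xi+\delta_k$. Also, $\psi_\xi(z)\le\delta_k$. Therefore

$$
\begin{aligned}
\pi(p_\xi)+\frac{\alpha_k}2\|p_\xi-a\|^2&\le\psi_\xi(p_\xi)+\frac{\alpha_k}2\|p_\xi-a\|^2+\delta_k\\
&\le\psi_\xi(z)+\frac{\alpha_k}2\|z-a\|^2+2\delta_k\le\frac{\alpha_k}2\|z-a\|^2+3\delta_k.
\end{aligned}
$$

The choice of $T_k(a)$ now gives (6). It follows that $\|T_k(a)-a\|\le\|z-a\|+\sqrt{6\delta_k/\alpha_k}$, which yields (P1).

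Let $T_k(a)\rightharpoonup\bar x$ along a subsequence. Then $\bar x\in W$ by Lemma 4.2. If $b\ne\infty$, take any $e\in\operatorname{int}K$. By (H), for large $k$ in the subsequence,

$$\langle F(\bar x)-e-b,w\rangle\le\langle F(T_k(a))-b,w\rangle\le\pi(T_k(a)),\qquad\forall w\in C.$$

The right-hand side tends to zero by (6). Letting $e\to0$ gives $F(\bar x)\preceq b$, which proves (P2). □

### 4.2 Main Convergence Results

The following principle turns the subsequential convergence of Lemma 4.1 into convergence of a whole sequence. The set $Z$ need not be convex.

**Proposition 4.1** *Assume (P1) and (P2), and let $\{x^k\}$ be the backtracking sequence of $\{T_k\}$. If $Z\ne\emptyset$, then $\{x^k\}$ converges strongly to some $x^*\in Z$ with $\|x^*-x^0\|\le d(x^0,Z)+\varepsilon$. If $Z=\emptyset$, then $\|x^k\|\to\infty$.*

*Proof* Let $Z\ne\emptyset$. We first show that $j_k\to\infty$. Suppose that $i:=\liminf_kj_k$ is finite, and choose $k_0$ with $j_k\ge i$ for all $k\ge k_0$. From iteration $k_0$ on, the entries $a_0,\dots,a_i$ do not change. The set $N:=\{k\ge k_0\mid j_k=i\}$ is infinite. By Lemma 4.1, there are an infinite set $N'\subset N$ and a point $z\in Z$ such that

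$$c^k:=T_k(a_i)\to z\quad(k\in N'),\qquad\|z-a_i\|=d(a_i,Z).$$

For $k\in N'$, let $k'$ be the next element of $N$. Iteration $k$ places $c^k$ in position $i+1$. It stays there until iteration $k'$, at which $i+1$ is not accepted. However, as $k\to\infty$ in $N'$, the uniformity in $a$ in (P1) gives

$$\|T_{k'}(c^k)-c^k\|\le\|z-c^k\|+o(1)\to0,$$

and Lemma 4.1 gives

$$\|c^k-a_i\|-\|T_{k'}(a_i)-a_i\|\to d(a_i,Z)-d(a_i,Z)=0.$$

Thus, for large $k\in N'$, the index $i+1$ satisfies both inequalities of (5) at iteration $k'$. This contradiction proves that $j_k\to\infty$.

Consequently, for each $i\ge1$, the entry in position $i$ is eventually a fixed vector $\bar a_i$, and $i$ is accepted at all late iterations. Passing to the limit in (5) with Lemma 4.1, we obtain

$$d(\bar a_i,Z)\le r_i\quad(i\ge1),\qquad\|\bar a_1-x^0\|\le d(x^0,Z)+r_0. \tag{7}$$

By Lemma 3.2, $\|x^k-\bar a_i\|\le2r_i$ for all large $k$. Since $r_i\to0$, the sequence $\{x^k\}$ is Cauchy. Its limit $x^*$ satisfies $d(x^*,Z)\le3r_i$ for all $i\geq 1$, so $x^*\in Z$ because $Z$ is closed. Moreover, (7) gives

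$$\|x^*-x^0\|\le2r_1+r_0+d(x^0,Z)=d(x^0,Z)+\varepsilon.$$

Now let $Z=\emptyset$. By Lemma 4.1(b), no fixed entry in position $1$ is accepted forever, so $j_k=0$ infinitely often. Let $l(k)$ be the largest $l<k$ with $j_l=0$. Then $l(k)\to\infty$, and Lemma 3.2 gives $\|x^k-T_{l(k)}(x^0)\|\le2r_1$. Lemma 4.1(b) yields $\|x^k\|\to\infty$. □

We can now prove the main theorem.

**Theorem 4.1** *Assume (H).*

*a) If $W_b\ne\emptyset$, then BVPPM never stops, and $\{x^k\}$ converges strongly to a point $x^*\in W_b$ with*

$$\|x^*-x^0\|\le d(x^0,W_b)+\varepsilon.$$

*b) If $W=\emptyset$, then either BVPPM stops or $\|x^k\|\to\infty$.*

*In particular, for $b=\infty$, the method generates an infinite strongly convergent sequence if and only if problem (1) has a weakly efficient solution, and the limit is then such a solution.*

*Proof* Item (a) follows from Lemmas 3.1 and 4.3 and Proposition 4.1. For (b), suppose that the method never stops, and take $Z=\emptyset$. Then (P1) is vacuous and (P2) follows from Lemma 4.2, so Proposition 4.1 applies. □

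For convex problems, subproblems with small parameters never have to be solved directly.

**Corollary 4.1** *Let $D=\mathscr H$, and let $F$ be $K$-convex and positively lower semicontinuous. Fix $\bar\alpha>0$ and choose $\alpha_k\le\bar\alpha$. Then BVPPM never stops, the conclusions of Theorem 4.1 hold, and each iteration can be carried out by solving finitely many subproblems (3) exactly with $\alpha=\bar\alpha$.*

*Proof* Condition (H) holds by Lemma 2.1. Each $\psi_\xi$ is convex and continuous, so $\theta:=\psi_\xi+\frac{\alpha_k}2\|\cdot-a\|^2$ is $\alpha_k$-strongly convex and has a minimizer.

Put $t:=\alpha_k/\bar\alpha$ and $u^0:=a$. Let $u^{l+1}$ solve (3) with parameter $\bar\alpha$ and center $(1-t)u^l+ta$. Proximal maps are nonexpansive, so this iteration is a contraction, and $u^l-u^{l+1}\to0$. The optimality condition for $u^{l+1}$ can be rewritten as

$$v^l:=(\bar\alpha-\alpha_k)(u^l-u^{l+1})\in\partial\theta(u^{l+1}).$$

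By strong convexity, $\theta(u^{l+1})-\min\theta\le\|v^l\|^2/(2\alpha_k)$. Thus $u^{l+1}$ is a $\delta_k$-solution as soon as $\|v^l\|^2\le2\alpha_k\delta_k$. □

Under (A1), the limit in [13, Theorem 4.1] belongs to $W_{F(x^0)}$. Hence Corollary 4.1 with $b=F(x^0)$ applies to every case covered by that theorem, and it also gives $F(x^*)\preceq F(x^0)$. With $b=\infty$, it covers further convex cases.

**Example 4.1** Let $\mathscr H=\mathbb R^2$, $K=\mathbb R^2_+$ and $F(s,t)=(\sqrt{s^2+t^2}-t,\ s)$. The first component is nonnegative and vanishes exactly on $\{0\}\times\mathbb R_+$. Any other point $(s,t)$ is strictly dominated by $(s-1,t')$ for large $t'$. Thus $W=\{0\}\times\mathbb R_+$. If the first coordinate of $x^0$ is negative, then $W_{F(x^0)}=\emptyset$, so (A1) fails. BVPPM with $b=\infty$ converges from every starting point.

Next we strengthen the solution concept. Following Henig [12], a point $x\in D$ is *properly efficient* if there is an open convex cone $O\supset K\setminus\{0\}$ such that $F(x)-F(u)\notin O$ for all $u\in D$. Such points are efficient.

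Fix a unit vector $\bar w\in\operatorname{int}K^*$. For $n\ge1$, let $T_k^n$ be defined by Step 1 with $b=\infty$ and with $C$ replaced by

$$C_n:=\{(nw+\bar w)/(n+1)\mid w\in C\}.$$

For $(a,t)\in\mathscr H\times\mathbb R$, consider the pairs $(T_k^n(a),n)$, $1\le n\le k$, omitting those $n$ for which a subproblem is unbounded below. Let $\widehat T_k(a,t)$ be such a pair nearest to $(a,t)$. If there is none, put $\widehat T_k(a,t):=(a,t)$.

**Theorem 4.2** *Assume (H), and suppose that (1) has a properly efficient solution. Let $\{(x^k,t_k)\}$ be the backtracking sequence of $\{\widehat T_k\}$ starting at $(x^0,0)$. Then $\{x^k\}$ converges strongly to a properly efficient solution.*

*Proof* The set $O_n:=\{z\mid\min_{w\in C_n}\langle z,w\rangle>0\}$ is an open convex cone containing $K\setminus\{0\}$. Let $W^n$ be the set of $x\in D$ such that $F(x)-F(u)\notin O_n$ for all $u\in D$.

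Any open cone $O\supset K\setminus\{0\}$ contains some $O_n$. Otherwise, unit vectors $z^n\in O_n\setminus O$ would have a cluster point in $K\setminus O$ of norm one. Therefore $\bigcup_nW^n$ is the set of properly efficient points.

Condition (H) also holds for the strict order defined by $O_n$. Indeed, let $u^k\rightharpoonup u$ and $F(u)-z\in O_n$, and choose $e\in\operatorname{int}K$ with $F(u)-e-z\in O_n$. For large $k$ we have $F(u^k)-F(u)+e\in\operatorname{int}K\subset O_n$. Adding the two inclusions gives $F(u^k)-z\in O_n$. Thus the proofs of Lemmas 2.2, 4.2 and 4.3 apply unchanged to $C_n$ and $W^n$.

Put $Z:=\{(x,n)\mid n\ge1,\ x\in W^n\}$, which is nonempty. Let $(z,n)\in Z$ and $k\ge\max\{n,\|F(z)\|\}$. Then $n$ is not omitted for any $a$, and (6) gives

$$\|\widehat T_k(a,t)-(a,t)\|\le\|(T_k^n(a)-a,\,n-t)\|\le\|(z,n)-(a,t)\|+\sqrt{6\delta_k/\alpha_k}.$$

This is (P1). Along a weakly convergent subsequence of $\{\widehat T_k(a,t)\}$, the second coordinate is eventually a constant integer, so (P2) follows from Lemma 4.2. Apply Proposition 4.1. □

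If a hypothesis like (A1) is retained, the sets $G_k$ are unnecessary and the values may be infinite dimensional. Let $Y\neq\{0\}$ be a real normed space ordered by a closed, convex, pointed cone $K$, and let $F:D\to Y$. We consider two cases.

(i) There is $e\in\operatorname{int}K$. Put $g_\xi(u):=\min\{t\ge-1\mid F(u)\preceq\xi+te\}$.

(ii) There is $\bar w\in Y^*$ that is positive on $K\setminus\{0\}$. Put $g_\xi(u):=\max\{\langle F(u)-\xi,\bar w\rangle,-1\}$ if $F(u)\preceq\xi$, and $g_\xi(u):=+\infty$ otherwise. In this case the subproblems are restricted to sublevel sets, as in [7].

Assume (4), take $x^0\in D$, and put $\xi^0:=F(x^0)$. Let $y^k$ and $T_k(a)$ be $\delta_k$-solutions of

$$\min_{D}\ g_{\xi^k}+\frac{\alpha_k}2\|\cdot-x^0\|^2\qquad\text{and}\qquad\min_D\ g_{\xi^k}^++\frac{\alpha_k}2\|\cdot-a\|^2,$$

respectively. Set $\xi^{k+1}:=F(y^k)$ if $F(y^k)\preceq\xi^k$, and $\xi^{k+1}:=\xi^k$ otherwise. Both infima are finite, since $g_{\xi^k}\ge-1$ and $\xi^k\in\operatorname{Im}F$.

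**Theorem 4.3** *Suppose that the sets $\{u\in D\mid F(u)\preceq\xi\}$, $\xi\in Y$, are weakly sequentially closed in $\mathscr H$, and that*

$$S:=\{u\in D\mid F(u)\preceq\xi^k,\ \forall k\}\neq\emptyset,$$

*as is the case when $\operatorname{Im}F$ is complete. Then the backtracking sequence of $\{T_k\}$ converges strongly to a point of $S$. This point is weakly efficient in case (i) and efficient in case (ii).*

*Proof* For $z\in S$ we have $g^+_{\xi^k}(z)=0$, so

$$g_{\xi^k}^+(T_k(a))+\frac{\alpha_k}2\|T_k(a)-a\|^2\le\frac{\alpha_k}2\|z-a\|^2+\delta_k.$$

This gives (P1) with $Z=S$, and also $g_{\xi^k}^+(T_k(a))\to0$. Put $e:=0$ in case (ii). For fixed $l$ and $t>0$, it follows that $F(T_k(a))\preceq\xi^l+te$ for large $k$. Weak cluster points of $\{T_k(a)\}$ satisfy the same inequality. Letting $t\downarrow0$ gives (P2), and Proposition 4.1 yields a strong limit $x^*\in S$.

Suppose that $x^*$ is not a solution of the stated kind. Since $F(x^*)\preceq\xi^k$, there are $y\in D$ and $\gamma\in(0,1]$ with $g_{\xi^k}(y)\le-\gamma$ for all $k$. Then, for large $k$,

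$$g_{\xi^k}(y^k)\le-\gamma+\frac{\alpha_k}2\|y-x^0\|^2+\delta_k\le-\frac\gamma2.$$

In case (i), separate $-e$ from $K$ to obtain $\bar w\in K^*$ with $\langle e,\bar w\rangle=1$. In both cases, $\xi^{k+1}=F(y^k)$ and $\langle\xi^{k+1}-\xi^k,\bar w\rangle\le-\gamma/2$ for large $k$. This contradicts $\langle\xi^k,\bar w\rangle\ge\langle F(x^*),\bar w\rangle$. □

### 4.3 Limits of the Main Theorem

We first show that vanishing parameters and the tolerance $\varepsilon$ are unavoidable. The proof is a resisting oracle argument in the sense of [15].

Let $\mathscr H$ be infinite dimensional, $D=\mathscr H$, $m=1$, $C=\{1\}$ and $x^0=0$. Let $\mathscr F$ be the class of continuous, coercive, weakly sequentially lower semicontinuous functions. A *proximal procedure* is a deterministic rule that produces each iterate after finitely many queries $(a,\alpha)$ and has no other access to $F$. The answer to a query consists of $F(a)$, together with the minimum value and all the minimizers of $F+\frac\alpha2\|\cdot-a\|^2$.

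**Proposition 4.2** *In this setting:*

*a) given $\underline\alpha>0$, no proximal procedure using only $\alpha\ge\underline\alpha$ converges strongly to a minimizer for every $F\in\mathscr F$;*

*b) no proximal procedure converges strongly to a minimizer of least norm for every $F\in\mathscr F$.*

*Proof* For a nonempty, weakly sequentially compact set $A\subset\mathscr H\times\mathbb R$, put

$$F_A(x):=\min_{(q,h)\in A}\ \tfrac12\|x-q\|^2+h.$$

Then $F_A\in\mathscr F$, and its minimizers are the points $q$ of the pairs with least $h$. The answer to $(a,\alpha)$ is determined by the minimum value and the minimizers over $A$ of $\frac\lambda2\|a-q\|^2+h$, for $\lambda=1$ and $\lambda=\alpha/(1+\alpha)$. The Pythagorean theorem therefore gives the following fact.

(∗) Suppose that a subspace $V$ contains $a$ and all the points $q$ of $A$, and that $\alpha/(1+\alpha)\ge\beta$. The answer to $(a,\alpha)$ does not change if $A$ is enlarged by pairs $(q+v,h')$, where $(q,h)\in A$, $v\perp V$ and $h'>h-\frac\beta2\|v\|^2$.

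In each part, we assume that a procedure exists and construct orthonormal vectors $u_0,u_1,\dots$ inductively, starting from any unit vector $u_0$.

a) Put $\beta:=\underline\alpha/(1+\underline\alpha)$, $h_n:=\beta4^{-n-1}$, $q_n:=\sum_{i=1}^n2^{1-i}u_i$, and

$$A_n:=\{(q_i,h_i),\ (q_i+u_i,h_{i+1})\mid0\le i\le n\}.$$

The only minimizer of $F_{A_n}$ is $q_n+u_n$. Hence the run on $F_{A_n}$ has an iterate $x^{k_n}$, with $k_n\ge n$, within $1/2$ of this point. Let $V_n$ be the finite-dimensional space spanned by $V_{n-1}$, $u_n$ and the centers queried up to that iterate, where $V_{-1}:=\{0\}$. Choose a unit vector $u_{n+1}\perp V_n$.

Let $q_\infty:=\lim q_n$ and $A:=\bigcup_nA_n\cup\{(q_\infty,0)\}$. This set is weakly sequentially compact, since $u_n\rightharpoonup0$. Every pair in $A\setminus A_n$ has the form $(q_n+v,h')$, with $v\perp V_n$, $\|v\|\ge2^{-n}$ and $h'\ge0>h_n-\frac\beta24^{-n}$. By (∗), the run on $F_A$ contains every $x^{k_n}$. The only minimizer of $F_A$ is $q_\infty$, and $\|q_n+u_n-q_\infty\|\ge1$. Thus $\|x^{k_n}-q_\infty\|\ge1/2$ for all $n$, a contradiction.

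b) Put $\rho_n^\pm:=3-4^{-n}(3\pm(-1)^n)/2$, so that $\rho^\pm_{n+1}-\rho^\pm_n\ge4^{-n}/2$. Define

$$q_0^\pm:=\pm\sqrt{\rho_0^\pm}\,u_0,\qquad q_{n+1}^\pm:=q_n^\pm+\sqrt{\rho_{n+1}^\pm-\rho_n^\pm}\;u_{n+1}.$$

Let $A_n:=\{(q_i^+,h_i),(q_i^-,h_i)\mid0\le i\le n\}$, with $0=h_0>h_1>\cdots$ chosen below. Since $\|q_n^\pm\|^2=\rho_n^\pm$, the least-norm minimizer of $F_{A_n}$ is $q_n^+$ for even $n$ and $q_n^-$ for odd $n$. So the run on $F_{A_n}$ has an iterate with $k_n\ge n$ and $(-1)^n\langle x^{k_n},u_0\rangle\ge1/2$.

Choose $V_n$ and $u_{n+1}$ as in (a). Choose $\beta_n\in(0,\beta_{n-1}]$, with $\beta_{-1}:=1$, below all values $\alpha/(1+\alpha)$ queried up to that iterate. Put $h_{n+1}:=h_n-\beta_n4^{-n}/8$.

The closure $A$ of $\bigcup_nA_n$ is compact. Each pair in $A\setminus A_n$ has the form $(q_n^\pm+v,h')$, with $v\perp V_n$, $\|v\|^2\ge4^{-n}/2$ and $h'\ge h_n-\beta_n4^{-n}/6$. By (∗), the run on $F_A$ contains every $x^{k_n}$, so it does not converge. □

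Finally, we consider the roles of the weak topology in (H) and of the finite dimension of the objective space.

A *tree* is a nonempty set of finite sequences of positive integers that is closed under taking initial segments. With the product topology, trees form a Polish space. The set of trees with an infinite branch is not Borel [14, Section 27.A].

We consider families $\{F_\tau\}$ of continuous maps on a separable Hilbert space, indexed by trees, with $F_\tau(x)$ Borel in $\tau$. A method is *Borel* on such a family if each iterate is a Borel function of $\tau$. This includes methods that apply Borel rules to function values and to $\delta$-solutions of (3), the latter being chosen as the first suitable term of a fixed dense sequence.

**Proposition 4.3** *Each of the following classes contains such a family on which no Borel method converges strongly to a weakly efficient solution whenever one exists:*

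*a) nonnegative Lipschitz real-valued functions;*

*b) Lipschitz $K$-convex maps into $\ell^2\times\mathbb R$, where $K=\{(u,s)\mid\|u\|\le s\}$.*

*Proof* Index an orthonormal basis $\{e_\sigma\}$ of $\ell^2$ by finite sequences. For a finite or infinite sequence $\sigma$, with initial segments $\sigma|i$, put $u_\sigma:=\sum_{1\le i\le|\sigma|}2^{-i-1}e_{\sigma|i}$. Then $\|u_\sigma\|\le1/2$. Define

$$\varphi_\tau(u):=\inf_{\sigma\in\tau}\big(\|u-u_\sigma\|+2^{-|\sigma|}\big).$$

This function is $1$-Lipschitz in $u$ and Borel in $(\tau,u)$. If $\sigma|i\ne\sigma'|i$, then $\|u_\sigma-u_{\sigma'}\|\ge2^{-i-1}$. Hence the zeros of $\varphi_\tau$ are exactly the points $u_\sigma$ with $\sigma$ an infinite branch of $\tau$.

For any Borel maps $u^k(\tau)$, the set of $\tau$ for which $\{u^k(\tau)\}$ is Cauchy and $\varphi_\tau(u^k(\tau))\to0$ is Borel. All its members have an infinite branch, so it must omit some tree with an infinite branch. Taking $F_\tau=\varphi_\tau$ proves (a).

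For (b), let $M_\tau\subset\ell^2\times\mathbb R^2$ be the closed convex hull of the points

$$\big(u,\ \|u\|^2+\varphi_\tau(u)/n,\ n\big),\qquad u\in\ell^2,\ n=1,2,\dots \tag{8}$$

For $x=(u,s,t)$, put $F_\tau(x):=(u,\ s+2d(x,M_\tau))$. This map is Lipschitz and $K$-convex. It is Borel in $\tau$, since the distance can be computed with rational convex combinations and with $u$ in a countable dense set. Every $x\notin M_\tau$ is strictly dominated by its projection onto $M_\tau$, so weak efficiency can be tested within $M_\tau$. Note that $s\ge\|u\|^2$ on $M_\tau$.

If $\varphi_\tau(u)=0$, then $(u,\|u\|^2,1)$ is weakly efficient. Indeed, every $(u',s',t')\in M_\tau$ satisfies

$$\|u\|^2-s'\le2\langle u,u-u'\rangle\le\|u-u'\|.$$

Conversely, let $(u,s,t)$ be weakly efficient. Then $s=\|u\|^2$, for otherwise the point (8) would strictly dominate it for large $n$. Write $(u,s,t)$ as a limit of convex combinations of points (8). Regard the $l$-th combination as an expectation $E_l$ over the parameters $(U,N)$ of these points. Then

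$$E_l\|U-u\|^2+E_l[\varphi_\tau(U)/N]\to0,\qquad E_lN\to t.$$

The Lipschitz property and the Cauchy–Schwarz inequality give

$$\sqrt{\varphi_\tau(u)}\le\big(E_l[\varphi_\tau(U)/N]\;E_lN\big)^{1/2}+\big(E_l\|U-u\|^2\big)^{1/4}\to0.$$

Thus, if $\tau$ has an infinite branch, the problem is solvable, and the first component of every solution is a zero of $\varphi_\tau$. The argument for (a), applied to the first components of the iterates, completes the proof. □

## 5 Conclusion

For weakly sequentially lower semicontinuous vector problems with values in $\mathbb R^m$, the existence of a weakly efficient solution is enough for a proximal method to converge strongly to one. The convexity and the hypothesis (A1) used in [13] can both be dropped once halfspace projections are replaced by backtracking over proximal centers. The key fact is that each position in the list of centers is revised only finitely often. The same device gives properly efficient limits when such solutions exist and, under a completeness-type hypothesis, handles objectives with values in ordered normed spaces. These results are qualitative, and in the nonconvex case they rely on approximate global solutions of the subproblems.
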